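# The Price of Gradient Alignment in Subspace Optimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menickelly recently proposed choosing the subspaces of a subspace optimization method by minimizing a dynamic regret, the accumulated misalignment between subspace and gradient. We study which convergence rates are compatible with small regret on convex functions with $L$-Lipschitz gradient and an initial level set of diameter at most $R$. Let $\rho_K$ be the sum, over $K$ iterations, of the sines of the angles between gradient and subspace. Our lower bounds hold for randomized methods in dimension $d\ge CK^5$.

For subspace gradient descent with Armijo backtracking from a fixed trial step, every subspace rule that guarantees $\rho_K\le r$ has worst-case error $\Omega(LR^2/(K+r^2))$, even if it is shown the full gradient. For every $r\le K$ this is attained up to a factor $O(\log^2(2+r))$, provided the trial step is large and the Armijo constant is below the backtracking factor. For this method, the optimal rate $K^{-2}$ therefore requires linear regret. Under bandit feedback with at most $d/4$ directional derivatives per iteration, and for any line search with a sufficient decrease property, reaching accuracy $\varepsilon$ costs regret $\Omega(\sqrt{LR^2/\varepsilon})$. For sketch sizes proportional to $d$, an accelerated random sketching method with exact line search attains this order without attempting alignment.

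## 1 Introduction

We study the unconstrained problem $\min_{x\in\mathbb R^d}f(x)$, started at $x_0=0$, under the following assumption.

**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the level set $\{x:f(x)\le f(x_0)\}$ has diameter at most $R$.

We denote this class by $\mathcal F(L,R)$, a minimizer by $x_*$, and the minimum by $f_*$. When full gradients are expensive, one can work with a few directional derivatives at a time. We consider methods of the following form.

> **Framework 1: Subspace method with a line search.** For $k=0,\dots,K-1$:
> 1. Choose a sketch matrix $S_k$ with $d$ rows.
> 2. Choose a line through $x_k$ inside $x_k+\operatorname{span}(S_k)$.
> 3. Inspect $f$ on that line and choose $x_{k+1}$ on it.

Let $P_k$ be the orthogonal projector onto $\operatorname{span}(S_k)$, and write
$$g_k=\nabla f(x_k),\qquad \pi_k=P_kg_k,\qquad e_k=g_k-\pi_k.$$
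Our main example is the update in [1, Algorithm 3], which takes $\bar\alpha=1$ and is tested there with $\beta=1/2$ and $\sigma=10^{-8}$.

> **Algorithm 1: Subspace gradient descent with backtracking.** Fix $\bar\alpha>0$ and $\beta,\sigma\in(0,1)$. Given $S_k$, set $x_{k+1}=x_k-\alpha_k\pi_k$, where $\alpha_k$ is the first of $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ with
> $$f(x_k-\alpha_k\pi_k)<f(x_k)-\sigma\alpha_k\|\pi_k\|^2.$$
> If $\pi_k=0$, set $\alpha_k=0$.

The decrease guaranteed in one iteration is largest when $g_k\in\operatorname{span}(S_k)$. Menickelly [1] therefore treats the choice of subspace as a bandit problem whose regret measures misalignment. Let $\theta_k\in[0,\pi/2]$ be the angle between $g_k$ and $\operatorname{span}(S_k)$, with $\theta_k=0$ if $g_k=0$. Put $s_k=\sin\theta_k$ and
$$D_K=\sum_{k<K}\|e_k\|,\qquad \rho_K=\sum_{k<K}s_k,\qquad \tilde\rho_K=\sum_{k<K}(1-\cos\theta_k).$$
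Here $D_K$ is the dynamic regret as defined in [1], and $\rho_K$ is its scale-free form. That paper also writes the instantaneous regret as $\|g_k\|-\|\pi_k\|$. This is in general smaller than $\|e_k\|$, and $\tilde\rho_K$ is the corresponding scale-free sum.

For a linear upper confidence bound (UCB) rule, [1] gives regret bounds of order $K^{7/8}$ and $K^{1/2}$, with constants that grow with $d$. It asks whether bringing the optimization dynamics into the analysis could show a stronger advantage over random sketching. We do bring in the dynamics, and find that a small regret limits the rate of convergence.

### 1.1 Contributions

Both lower bounds allow randomization and assume $d\ge CK^5$.

1. **Bandit feedback (Theorem 1).** Suppose that $S_k$ has at most $d/4$ columns, that it is chosen with access to $g_k$ only through those columns, and that the steps give sufficient decrease (Assumption 2). A guarantee $\rho_K\le r$ then forces error $\Omega(LR^2/(1+r)^2)$.

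2. **Full feedback (Theorem 2).** For Algorithm 1, with any fixed $\bar\alpha,\beta,\sigma$, a guarantee $\rho_K\le r$ forces error
$$\Omega\!\left(\frac{LR^2}{K+r^2}\right).$$
This holds even if the rule sees $g_k$ before choosing $S_k$ and may use subspaces of any dimension. It thus covers every possible replacement for the UCB rule.

3. **Sharpness (Section 4).** The bound of Theorem 2 is attained for all $r\le K$ up to a factor $O(\log^2(2+r))$, when $\sigma<\beta$ and $\bar\alpha$ is large. For sketches proportional to $d$ and exact line search, Theorem 1 gives the right order for the regret needed to reach a given accuracy.

The lower bounds also hold with $D_K/\|g_0\|$ in place of $\rho_K$, and they imply a bound for $\tilde\rho_K$. We claim sharpness only for $\rho_K$. Our lower bounds do not grow with the ratio of $d$ to the sketch size. Theorem 1 is therefore most informative for sketches proportional to $d$, the scaling used in the experiments of [1, Section 5.1].

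### 1.2 Related Work

Random subspace methods are analyzed in [2, 3], and accelerated versions in [4, 5]. Like [1], the method of [6] supplements a random subspace with a vector meant to be aligned with the gradient. Lower bounds for drifting linear bandits [7] treat noisy rewards and an exogenous parameter sequence, and they do not involve an optimization error.

Several results limit the acceleration of particular descent methods. For gradient descent with predetermined steps, the silver schedule [8] gives error $O(K^{-1.27})$, and lower bounds appear in [9, 10]. These concern zero regret and no line search. De Klerk, Glineur and Taylor [11] find the worst case of exact line search along directions within a given angle of the gradient. There the directions are adversarial, whereas our methods choose them. Kuruzov, Dorofeev and Gasnikov [12] prove lower bounds for exact subspace minimization with limited memory. We know of no earlier lower bound on the error, valid for all subspace rules, in terms of cumulative misalignment.

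Hiding random orthogonal directions behind thresholds is a standard technique [13, 14, 15]. The oscillation in Lemma 4 is related to the zigzag of steepest descent [16] and to the edge of stability [17]. Our upper bound adapts the line-search acceleration of Nesterov, Gasnikov, Guminov and Dvurechensky [18]. The new ingredient is an amortized argument that charges progress to regret at every step length.

## 2 Preliminaries

All choices of a method are measurable functions of a random seed and of its observations. At the start of iteration $k$ it may know $g_0,\dots,g_{k-1}$ in full, as well as the restrictions of $f$ to all earlier search lines. We distinguish two kinds of feedback.

- Under **bandit feedback**, it chooses at most $d/4$ columns of $S_k$, one at a time, and observes the inner product of each with $g_k$. It may see $g_k$ once $S_k$ is complete.
- Under **full feedback**, it sees $g_k$ first, and $S_k$ is arbitrary.

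**Assumption 2.** There is $\gamma\in(0,1]$ such that, for every $f\in\mathcal F(L,R)$ and every $k$,
$$f(x_k)-f(x_{k+1})\ge\frac\gamma L\max\{\|\pi_k\|^2,\ \|g_{k+1}-g_k\|^2\}.$$

**Lemma 1.** *Exact line search along $\pi_k$ satisfies Assumption 2 with $\gamma=1/2$. Algorithm 1 satisfies*
$$\|g_{k+1}-g_k\|^2\le2L\alpha_k\|\pi_k\|^2,\tag{1}$$
*and, if $\bar\alpha\ge1/L$, it satisfies Assumption 2 with $\gamma=\sigma\beta(1-\sigma)/2$.*

*Proof.* We use the inequality [19, Theorem 2.1.5]
$$\|\nabla f(x')-\nabla f(x)\|^2\le2L\big(f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\big).$$
An exact line search gains at least $\|\pi_k\|^2/(2L)$, as the step size $1/L$ does. It also gives $\langle g_{k+1},x_k-x_{k+1}\rangle=0$, so the inequality with $(x,x')=(x_{k+1},x_k)$ completes the first claim.

Taking $(x,x')=(x_k,x_{k+1})$ gives (1). A rejected trial step is at least $2(1-\sigma)/L$. Hence $\alpha_k\ge\min\{\bar\alpha,2\beta(1-\sigma)/L\}$ when $\pi_k\ne0$. Combine these facts with the acceptance test. ∎

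We now define the hard functions. Fix $\mu\in(0,1/4]$ and $T\ge1/\mu$, and put
$$N=512K,\qquad h=2T/N,\qquad n=\lfloor(d-1)/2\rfloor.$$
Write $x=(u,\xi,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. For $A=[a_1,\dots,a_N]\in\mathbb R^{n\times N}$ with orthonormal columns, define the *walls*
$$\psi_j(x)=\max\Big\{0,\ \frac{u-jh}{\sqrt N}-\langle a_j,\xi+z\rangle\Big\}$$
and the function
$$f_A(x)=\tfrac12\|z\|^2+F(x),\qquad F(x)=-u+\frac{u^2+\|\xi\|^2}{2T}+\frac\mu2\sum_{j=1}^N\psi_j(x)^2.\tag{2}$$
If $d$ is even, the spare coordinate enters $F$ only through its square divided by $2T$, and it plays no further role.

**Lemma 2.** *The function $F$ is convex with $4\mu$-Lipschitz gradient, and $f_A\in\mathcal F(2,2T)$. Moreover, $f_A(0)=0$, $\|\nabla f_A(0)\|=1$ and $f_*\ge-T/2$. Every $x$ with $f_A(x)\le0$ has $\|x\|\le2T$. If in addition $u\le T/8$, then*
$$f_A(x)-f_*\ge T/8\qquad\text{and}\qquad\|\nabla f_A(x)\|\ge1/16.$$

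*Proof.* The linear map $x\mapsto(u/\sqrt N-\langle a_j,\xi+z\rangle)_{j\le N}$ has norm at most $\sqrt3$. So $\nabla F$ has Lipschitz constant at most $1/T+3\mu\le4\mu$. No wall is active at $0$, which gives the value and gradient there.

Since $f_A(x)\ge-u+\|x\|^2/(2T)$, we have $f_*\ge-T/2$, and the level set lies in the ball of radius $T$ about $(T,0,0)$. At $u=T/2$, $z=0$, $\xi=(u/\sqrt N)\sum_ja_j$, all walls vanish and $f_A=-T/4$. Thus $u\le T/8$ implies $f_A(x)-f_*\ge T/8$. Finally, $f_A(x)-f_*\le2T\|\nabla f_A(x)\|$ by convexity. ∎

Let $y_k$ and $q_k$ be the $z$-block and the $\xi$-block of $g_k$. Their coordinates along $a_j$ are
$$\langle a_j,y_k\rangle=\langle a_j,z_k\rangle-\mu\psi_j(x_k),\qquad \langle a_j,q_k\rangle=\langle a_j,\xi_k\rangle/T-\mu\psi_j(x_k).\tag{3}$$
For $B\subseteq\{1,\dots,N\}$ and $v\in\mathbb R^n$, write $v^B=(\langle a_j,v\rangle)_{j\in B}$. Similarly, write $\psi^B=(\psi_j)_{j\in B}$.

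## 3 Lower Bounds for Framework 1

We first describe the idea. To minimize $f_A$, a method must advance a distance of order $T$ in the coordinate $u$. An advance of length $t$ meets new walls, which add a gradient component of size about $\sqrt{t^3/T}$ in an unpredictable direction. Such a step typically produces a gradient of norm at most about $\sqrt t$, so the new component has relative size at least about $t/\sqrt T$. Leaving it out of the subspace therefore costs regret $1/\sqrt T$ per unit distance, whatever the value of $t$.

Under bandit feedback, the method cannot capture this component. Under full feedback it can, but long steps then amplify the component until backtracking accepts only short steps.

Consider a run on $f_A$ that never increases the objective. Let
$$U_k=\max_{i\le k}u_i,\qquad t_k=U_k-U_{k-1}.$$
Call $k\ge1$ *advancing* if $t_k\ge8h$. The other indices contribute at most $8hK=T/32$ to $U_K$. For advancing $k$, define
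$$B_k=\{j:U_{k-1}+h\le jh\le U_{k-1}+t_k/2\},\qquad b_k=\sqrt{|B_k|/N},\qquad \omega_k=\mu t_kb_k/4.$$
Since $0\le U_{k-1}\le U_k\le Nh$, we have $B_k\subseteq\{1,\dots,N\}$. Also $|B_k|\ge t_k/(2h)-2\ge t_k/(4h)$, and so
$$\omega_k^2\ge\frac{\mu^2t_k^3}{128T}.$$
If $\omega_k\le\eta_k\zeta_k$ with $\eta_k,\zeta_k\ge0$ on some set of advancing indices, Hölder's inequality gives, with sums over that set,
$$\sum t_k\le\Big(\frac{128T}{\mu^2}\Big)^{1/3}\Big(\sum\eta_k\Big)^{2/3}\Big(\sum\zeta_k^2\Big)^{1/3}.\tag{4}$$

The next lemma, proved in Appendix A, says that the walls in $B_k$ cannot be anticipated.

**Lemma 3.** *There is $C$, depending only on $\mu$, with the following property. Let $d\ge CK^5$ and let $A$ be Haar distributed. Run any method in Framework 1 that never increases $f_A$. With probability at least $0.9$, every advancing $k\le K$ satisfies:*

- *(a) $\|y_k^{B_k}\|\ge\max\{\omega_k,\ \frac12\|q_k^{B_k}\|\}$;*
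- *(b) $\|g_k-g_{k-1}\|\ge\omega_k$;*
- *(c) $\|e_k\|\ge\omega_k$, if the feedback is bandit and $k<K$.*

**Theorem 1.** *For each $\gamma\in(0,1]$ there are $c,C>0$ such that the following holds. Let $K\ge1$, $r\ge0$ and $d\ge CK^5$. For every method in Framework 1 with bandit feedback that satisfies Assumption 2, there is $f\in\mathcal F(L,R)$ such that, with probability at least $0.9$,*
$$\min\Big\{\rho_K,\frac{D_K}{\|g_0\|}\Big\}>r\qquad\text{or}\qquad f(x_K)-f_*\ge\frac{cLR^2}{(1+r)^2}.$$

*Proof.* We start with a reduction that will also be used for Theorem 2. For $M\le L/2$ and $\kappa=R/(2T)$, the function $f(x)=M\kappa^2f_A(x/\kappa)$ belongs to $\mathcal F(L,R)$. A run on $f$ rescales to a run on $f_A$ with the same $\rho_K$ and $D_K/\|g_0\|$. We work with the rescaled run. By Fubini's theorem, fix $A$ so that the event of Lemma 3 has probability at least $0.9$ over the seed, and assume that this event occurs.

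If $U_K\le T/8$, Lemma 2 shows that the error on $f$ is at least
$$M\kappa^2T/8=MR^2/(32T).\tag{5}$$
Otherwise let $K'$ be the first index with $u_{K'}>T/8$, and put $\rho=\sum_{k<K'}s_k$. Lemma 2 gives $\|g_k\|\ge1/16$ for $k<K'$. Therefore
$$\min\Big\{\rho_K,\frac{D_K}{\|g_0\|}\Big\}\ge\frac\rho{16},\qquad\sum_{\substack{k\le K'\\ k\text{ advancing}}}t_k\ge\frac{3T}{32}.\tag{6}$$

Now take $\mu=1/4$ and $M=L/2$. Assumption 2 and $f_*\ge-T/2$ give
$$\sum_k\|\pi_k\|^2\le T/\gamma,\qquad\sum_k\|g_{k+1}-g_k\|^2\le T/\gamma.\tag{7}$$
At most $1+2\rho$ advancing indices $k\le K'$ have $k=K'$ or $s_k>1/2$. For these, Lemma 3(b) permits $\eta_k=1$ and $\zeta_k=\|g_k-g_{k-1}\|$ in (4). For the others, Lemma 3(c) gives $\omega_k\le s_k\|g_k\|\le2s_k\|\pi_k\|$, so we take $\eta_k=2s_k$ and $\zeta_k=\|\pi_k\|$.

By (4), (6) and (7), we have $T\le C_0T^{2/3}(1+\rho)^{2/3}$, where $C_0$ depends only on $\gamma$. Choosing $T=\max\{4,2C_0^3\}(1+16r)^2$ forces $\rho>16r$. The theorem follows from (5) and (6). ∎

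Under full feedback, Lemma 3(c) is unavailable. We replace it with two lemmata on the dynamics of Algorithm 1, proved in Appendix B. Given $\beta$ and $\sigma$, fix
$$\delta=1-\sqrt\beta,\qquad \Lambda=\frac{144}{\delta^2},\qquad \tau_1=\sqrt{\frac{\beta(1-\sigma)}{5\Lambda}},$$
$$\tau_0=\frac{\delta\tau_1}6,\qquad \bar s=\frac{\delta\tau_0}4,\qquad \mu=\frac{\min\{\tau_1^2,\bar s\}}4.$$
Both lemmata concern Algorithm 1 on $f_A$ at an iterate with $g_k\ne0$. They assume
$$\bar\alpha\ge\Lambda\qquad\text{and}\qquad\bar\alpha\in\{\beta^{i+1/2}:i\in\mathbb Z\}.\tag{8}$$
Let $\phi_k=\|y_k\|/\|g_k\|$ be the share of the gradient in the high-curvature block $z$. The first lemma says that, once this share is large, aligned steps are short and keep it large.

**Lemma 4.** *Suppose that $s_k\le\bar s$.*

- *(a) If $\phi_k\le\tau_1$, then $\alpha_k\ge\Lambda$.*
- *(b) If $\phi_k\ge\tau_0$, then $\alpha_k\le8/\tau_0^2$ and $\phi_{k+1}\ge\tau_0$.*

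Call a nonempty set $B$ *excited at $k$* if
$$\|y_k^B\|\ge\max\Big\{\tfrac12\|q_k^B\|,\ \sqrt{|B|/N}\,\|g_k\|\Big\}.$$
The second lemma says that a long step doubles the share of an excited set, unless the method pays comparable regret.

**Lemma 5.** *Suppose that $B$ is excited at $k$, that $\alpha_k\ge\Lambda$, and that $\|e_k\|\le\delta\|y_k^B\|/4$. Then $g_{k+1}\ne0$, the set $B$ is excited at $k+1$, and*
$$\frac{\|y_{k+1}^B\|}{\|g_{k+1}\|}\ge2\,\frac{\|y_k^B\|}{\|g_k\|}.$$

These lemmata yield our main result.

**Theorem 2.** *For all $\beta,\sigma\in(0,1)$ there are $c,C>0$ such that the following holds. Let $\bar\alpha>0$, $K\ge1$, $r\ge0$ and $d\ge CK^5$. For every rule that chooses the subspaces of Algorithm 1 with full feedback, there is $f\in\mathcal F(L,R)$ such that, with probability at least $0.9$,*
$$\min\Big\{\rho_K,\frac{D_K}{\|g_0\|}\Big\}>r\qquad\text{or}\qquad f(x_K)-f_*\ge\frac{cLR^2}{K+r^2}.$$

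*Proof.* Constants in this proof depend only on $\beta$ and $\sigma$. Use the reduction from Theorem 1. The rescaled run is a run of Algorithm 1 with trial step $M\bar\alpha$. Choose $M\in(\beta L/2,L/2]$ so that $M\bar\alpha=\beta^{i+1/2}$ for some integer $i$, and rename this step $\bar\alpha$.

It suffices to show that (6) implies
$$T\le C_1(K+\rho^2).\tag{9}$$
Indeed, the choice $T=\max\{1/\mu,2C_1\}(K+256r^2)$ then forces $\rho>16r$, and (5) covers the case $U_K\le T/8$.

The acceptance test gives $\sum_k\alpha_k\|\pi_k\|^2\le T/(2\sigma)$. If $\bar\alpha<\Lambda$, then Cauchy–Schwarz gives
$$T/8\le\sum_k\alpha_k\|\pi_k\|\le\sqrt{\Lambda KT/(2\sigma)},$$
which proves (9). We may therefore assume (8). Then (7) holds by Lemma 1. Split the advancing indices $k\le K'$ into three groups.

*Group 1: $k=K'$, or $s_{k-1}>\bar s$, or $s_k>\bar s$.* There are at most $1+2\rho/\bar s$ such indices. By Lemma 3(b), (4) and (7), their total advance is at most $CT^{2/3}(1+\rho)^{2/3}$.

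*Group 2: the remaining indices with $\phi_{k-1}\ge\tau_0$ or $t_k\le4\|g_k\|/\mu$.* In the first case, Lemma 4(b) gives $t_k\le\alpha_{k-1}\|\pi_{k-1}\|\le C\|\pi_{k-1}\|$. In the second case, $t_k\le C\|\pi_k\|$ because $s_k\le\bar s$. By (7) and Cauchy–Schwarz, the total advance is at most $C\sqrt{KT}$.

*Group 3: all other indices.* Put $\eta_k=\omega_k/\|g_k\|$. We claim that
$$\sum_{k\text{ in Group 3}}\eta_k\le C(1+\rho).\tag{10}$$
Call $i$ *calm* if $i<K'$, $s_i\le\bar s$ and $\phi_i<\tau_0$. Calm indices have $\alpha_i\ge\Lambda$ by Lemma 4(a). If $i$ is not calm but $i+1$ is, then Lemma 4(b) forces $s_i>\bar s$. Hence the calm indices form at most $1+\rho/\bar s$ maximal intervals.

Let $k$ be in Group 3. Then $k-1$ is calm. Let $k^*\ge k$ be the first index after the calm interval containing $k-1$. Since $t_k>4\|g_k\|/\mu$, we have $\omega_k>b_k\|g_k\|$. By Lemma 3(a), the set $B_k$ is excited at $k$, and $\|y_k^{B_k}\|/\|g_k\|\ge\eta_k$.

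Suppose that $s_i\le(\delta/4)2^{i-k}\eta_k$ for all $k\le i<k^*$. Induction with Lemma 5 then gives
$$1\ge\frac{\|y_{k^*}^{B_k}\|}{\|g_{k^*}\|}\ge2^{k^*-k}\eta_k.$$
Otherwise $\eta_k<(4/\delta)2^{k-i}s_i$ for some $i$ in this range. In both cases,
$$\eta_k\le2^{k-k^*}+\frac4\delta\sum_{i=k}^{K'-1}2^{k-i}s_i.$$
Sum over $k$. The first terms contribute at most $2$ per calm interval, and the second terms contribute at most $8\rho/\delta$ in total. This proves (10).

In Group 3 we have $\|g_k\|\le2\|\pi_k\|$. So (4) with $\zeta_k=\|g_k\|$, together with (7) and (10), bounds the total advance by $CT^{2/3}(1+\rho)^{2/3}$.

Adding the three groups and using (6), we obtain
$$T\le C\sqrt{KT}+CT^{2/3}(1+\rho)^{2/3}.$$
This implies (9). ∎

### 3.1 Understanding Theorem 2

Theorem 2 converts a regret guarantee into a lower bound on the error.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal E$ be the supremum of $\mathbb E[f(x_K)-f_*]$ over $\mathcal F(L,R)$. There is $c'>0$, depending only on $\beta$ and $\sigma$, such that:*

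- *(a) If $\mathbb E\rho_K\le r$ on the whole class, or $\mathbb ED_K\le r\|g_0\|$ on the whole class, then $\mathcal E\ge c'LR^2/(K+r^2)$.*
- *(b) If $\mathbb E\tilde\rho_K\le r$ on the whole class, then $\mathcal E\ge c'LR^2/(K(1+2r))$.*

*Proof.* For (a), apply Theorem 2 with $2r$. By Markov's inequality, the first alternative has probability at most $1/2$. The second therefore has probability at least $0.4$.

For (b), the inequality $\sin^2\theta\le2(1-\cos\theta)$ and Cauchy–Schwarz give $\mathbb E\rho_K\le\sqrt{2Kr}$. Now apply (a). ∎

Consequently, for Algorithm 1, a dimension-free guarantee of $o(K)$ regret in any of these three senses excludes the optimal rate $O(LR^2/K^2)$. Dimension-free bounds on $\rho_K$ with the exponents $7/8$ and $1/2$ of [1] would limit the rate to $K^{-7/4}$ and $K^{-1}$, respectively.

Some restriction on the step sizes is necessary in Theorem 2. Gradient descent with the silver schedule [8] has zero regret and error $o(1/K)$.

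## 4 Attaining the Lower Bounds

The following rule alternates random sketches with searches along a momentum direction, as in [18]. It uses only the directional derivatives along its own sketches. Each iteration moves along $\pi_k$, and $\gamma$ is the corresponding constant from Lemma 1.

> **Algorithm 2: An accelerated subspace rule.** Fix integers $1\le p\le d$ and $J,\ell\ge1$. Put $m=d/p$, $\lambda_i=\gamma i/(m^2L)$ and $v_0=\hat x_0=x_0$. For $i=1,\dots,J$:
> 1. From $\hat x_{i-1}$, perform $\ell$ iterations with the single column $v_{i-1}-\hat x_{i-1}$, or none if it is zero. Call the result $\bar x_i$.
> 2. Perform one iteration with a uniformly random $p$-dimensional subspace, whose projector is $P$. Call the result $\hat x_i$.
> 3. Set $v_i=v_{i-1}-\lambda_imP\nabla f(\bar x_i)$.

Step 1 needs the following lemma, proved in Appendix C.

**Lemma 6.** *Let $f\in\mathcal F(L,R)$, $\sigma<\beta$ and $\bar\alpha\ge8J^8/L$. Run Algorithm 1 along a fixed line from a point of the initial level set. After $\ell=\lceil C\log(2J)\rceil$ iterations, where $C$ depends only on $\beta$ and $\sigma$, the slope of $f$ along the line has magnitude at most $LR/(2J^4)$.*

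**Theorem 3.** *Let $f\in\mathcal F(L,R)$. Run Algorithm 2 either with exact line search and $\ell=1$, or with Algorithm 1 and the parameters of Lemma 6. After at most $J(\ell+1)$ iterations,*
$$\mathbb Ef(\hat x_J)-f_*\le\frac2\gamma\Big(\frac dp\Big)^2\frac{LR^2}{J^2}.$$

*Proof.* Put $H_i=\sum_{j\le i}\lambda_j=\gamma i(i+1)/(2m^2L)$. Gradients on the level set have norm at most $LR$. Hence $\|v_{i-1}-x_0\|\le H_JmLR\le J^2R$ and $\|\bar x_i-v_{i-1}\|\le2J^2R$.

Let $g=\nabla f(\bar x_i)$. Lemma 6, or exactness of the line search, gives $\langle g,\bar x_i-v_{i-1}\rangle\le LR^2/J^2$. By convexity,
$$\langle g,v_{i-1}-x_*\rangle\ge f(\bar x_i)-f_*-LR^2/J^2.\tag{11}$$
Define $\Phi_i=H_i(f(\hat x_i)-f_*)+\frac12\|v_i-x_*\|^2$. Conditionally on the past, $\mathbb E[P]=I/m$. Assumption 2 therefore gives
$$\mathbb E\Phi_i\le H_i(f(\bar x_i)-f_*)+\tfrac12\|v_{i-1}-x_*\|^2-\lambda_i\langle g,v_{i-1}-x_*\rangle+\Big(\frac{\lambda_i^2m}2-\frac{\gamma H_i}{mL}\Big)\|g\|^2.$$
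The last coefficient is nonpositive. By (11) and $f(\bar x_i)\le f(\hat x_{i-1})$, the right side is at most $\Phi_{i-1}+\lambda_iLR^2/J^2$. Thus $\mathbb E\Phi_J\le R^2/2+H_JLR^2/J^2$. Divide by $H_J$. ∎

Take $p\le d/4$ proportional to $d$, and use exact line search. Algorithm 2 then has bandit feedback and reaches expected error $\varepsilon\le LR^2$ in $O(\sqrt{LR^2/\varepsilon})$ iterations. Its regret $\rho_K$ is at most its number of iterations. By Theorem 1, no bandit method satisfying Assumption 2, with $d\ge CK^5$, can guarantee that accuracy with regret of smaller order. In this regime, a method that never tries to align its subspaces has optimal total regret up to a constant factor.

Theorem 3 also shows that Theorem 2 is nearly sharp.

**Corollary 2.** *Let $\sigma<\beta$, $\bar\alpha\ge8K^8/L$ and $0\le r\le K$. There is a deterministic rule with full feedback for Algorithm 1 such that, for every $f\in\mathcal F(L,R)$,*
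$$\rho_K\le r\qquad\text{and}\qquad f(x_K)-f_*\le\frac{CLR^2}{K+r^2/\log^2(2+r)},$$
*where $C$ depends only on $\beta$ and $\sigma$.*

*Proof.* The choice $S_k=I$ has zero regret. With $\Delta_k=f(x_k)-f_*$, Assumption 2 and $\Delta_k\le R\|g_k\|$ give $\Delta_{k+1}\le\Delta_k-\gamma\Delta_k^2/(LR^2)$. Hence $\Delta_K\le LR^2/(\gamma K)$, which suffices when $r$ is bounded by a constant.

For larger $r$, we may instead run Algorithm 2 with $p=d$ and the largest $J$ such that $J(\ell+1)\le r$, and then continue with $S_k=I$. This has regret at most $r$, and $J\ge cr/\log(2+r)$. Apply Theorem 3 and use whichever rule has the better bound. ∎

## 5 Conclusions and Future Work

Aligning the subspace with the gradient maximizes the decrease guaranteed in one iteration, but it restricts what many iterations can achieve. For Algorithm 1 on smooth convex functions, with $d\ge CK^5$, $\sigma<\beta$ and a large trial step, the best worst-case error under a regret budget $\rho_K\le r\le K$ is $LR^2/(K+r^2)$ up to logarithmic factors. Regret below $\sqrt K$ permits no better rate than gradient descent, and the optimal rate needs regret of order $K$.

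Three questions remain open here. The first is whether the regret lower bound under bandit feedback can be multiplied by $d/p$, to match Theorem 3 for small sketches. The second is the trade-off under full feedback with exact line search, since our proof uses the fixed backtracking grid. The third is the sharp trade-off for $\tilde\rho_K$ between constant and linear regret.

## Appendix A. Proof of Lemma 3

*Step 1: An observer.* Fix the seed. We reproduce the run through an observer who holds a subspace $V\subseteq\mathbb R^n$, initially $\{0\}$, and knows the projection $P_VA$. At the start of iteration $k$ we will have $\xi_k,z_k\in V$, so the observer knows every $\psi_j(x_k)$.

The observer first *reveals* each $a_j$ with $\psi_j(x_k)>0$ and adjoins it to $V$. This determines $g_k$, and hence $S_k$ and the search line.

It then adjoins the $\xi$-part and the $z$-part of the direction of that line. This takes at most two *probes*. A probe is a unit vector $v\perp V$, determined by the current data, for which $A^\top v$ is disclosed before $v$ is adjoined. Now $f_A$ is known on the line. This determines $x_{k+1}$, and $\xi_{k+1},z_{k+1}\in V$. For large $C$, we always have $\dim V\le N+2K\le n/10$.

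At every stage, the conditional law of $A$ is invariant under orthogonal maps that fix $V$ pointwise. This holds initially. Conditioning on $a_j$, or on $A^\top v$, preserves invariance under those maps that also fix $a_j$, or $v$, respectively.

*Step 2: Unrevealed columns are nearly orthogonal to $V$.* By this invariance, each probe satisfies $\mathbb E\|A^\top v\|^2\le N/(0.9n)$. Let $W$ be the matrix of all probes. Its columns are orthonormal, and $\mathbb E\|A^\top W\|_F^2\le3KN/n$.

Put $\nu=\mu/(4N^{3/2})$. By Markov's inequality, the bound $\|A^\top W\|\le\nu$ fails with probability at most $48KN^4/(\mu^2n)$. This is at most $0.05$ for large $C$. Call its complement the *good event*.

At any stage, let $A_{\rm r}$ and $A_{\rm u}$ consist of the revealed and unrevealed columns. Every $v\in V$ can be written as $v=Wa+A_{\rm r}a'$. On the good event,
$$\|v\|^2\ge\|a\|^2+\|a'\|^2-2\nu\|a\|\|a'\|\ge(1-\nu^2)\|a\|^2,\qquad\|A_{\rm u}^\top v\|\le\nu\|a\|.$$
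Hence
$$\|P_VA_{\rm u}\|\le2\nu.\tag{12}$$
Since $\|x_i\|\le2T=Nh$, each $a_j$ that is unrevealed when $x_i$ is produced satisfies
$$|\langle a_j,\xi_i\rangle|,\ |\langle a_j,z_i\rangle|\le\frac{\mu h}{2\sqrt N}.\tag{13}$$

*Step 3: Parts (a) and (b).* Assume the good event. Let $k$ be advancing and $j\in B_k$. For $i<k$ we have $u_i-jh\le-h$. Induction on $i$ with (13) shows that $\psi_j(x_i)=0$ for all $i<k$. So $a_j$ is still unrevealed when $x_k$ is produced, and (13) holds for all $i\le k$.

Since $u_k-jh\ge t_k/2$ and $t_k\ge8h$,
$$\psi_j(x_k)\ge\frac{t_k/2-h}{\sqrt N}\ge\frac{3t_k}{8\sqrt N}\ge\frac{3h}{\sqrt N}.$$
Thus the right side of (13) is at most $\mu\psi_j(x_k)/6$. Moreover,
$$Q:=\mu\|\psi^{B_k}(x_k)\|\ge\tfrac38\mu t_kb_k=\tfrac32\omega_k.$$
By (3),
$$\|y_k^{B_k}\|\ge\tfrac56Q,\qquad\|q_k^{B_k}\|\le\tfrac76Q,\qquad\|y_{k-1}^{B_k}\|\le\tfrac16Q.$$
These inequalities give (a) and (b).

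*Step 4: Part (c).* Condition only on the observer's data at the start of iteration $k$. Put
$$w=\mu(I-P_V)\sum_j\psi_j(x_k)a_j,\qquad Z=\{(0,v,v):v\perp V\}.$$
The space $Z$ has dimension $n'\ge0.9n$. The projection of $g_k$ onto $Z$ is $\hat g=-(0,w,w)$. Both $g_k-\hat g$ and $\|\hat g\|$ are determined by the data. By invariance, $\hat g$ is uniform on a sphere in $Z$.

Each column of $S_k$ thus discloses only the inner product of $\hat g$ with the projection of that column onto $Z$. Orthonormalize these projections in order, and pad them to $p=\lfloor d/4\rfloor$ vectors. After each answer, the unobserved part of $\hat g$ is again uniform on a sphere in the orthogonal complement. The $p$ coordinates therefore have the same joint law as in a fixed orthonormal basis.

If $\hat g\ne0$, the fraction of $\|\hat g\|^2$ that they capture has the $\operatorname{Beta}(p/2,(n'-p)/2)$ law. Its mean is at most $0.6$, and its variance is at most $1/(2n')$. By Chebyshev's inequality, it exceeds $3/4$ with probability at most $25/n$. Outside this event,
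$$\|e_k\|\ge\operatorname{dist}\big(\hat g,\operatorname{span}(P_ZS_k)\big)\ge\|\hat g\|/2=\|w\|/\sqrt2.$$
On the good event, (12) and Step 3 give $\|w\|\ge(1-2\nu)Q\ge\sqrt2\,\omega_k$ for advancing $k$. This proves (c). The total failure probability is at most $0.05+25K/n\le0.1$. ∎

## Appendix B. Proofs of Lemmas 4 and 5

We omit the index $k$ and mark quantities at $k+1$ with a prime. A subscript $z$ denotes the $z$-block. Put $\hat\alpha=\max\{1,\alpha\}$. By (8), either $\alpha\le\sqrt\beta$ or $\alpha\ge1/\sqrt\beta$. Together with (1) for $L=2$, this gives
$$|1-\alpha|\ge\delta\hat\alpha,\qquad\|g'\|\le3\sqrt{\hat\alpha}\,\|g\|.\tag{14}$$

*Proof of Lemma 4.* Let $\chi=\|\pi_z\|/\|\pi\|$. By (2) and Lemma 2, for every $a>0$,
$$\tfrac12a^2\chi^2\|\pi\|^2\le f_A(x-a\pi)-f_A(x)+a\|\pi\|^2\le\tfrac12a^2(\chi^2+4\mu)\|\pi\|^2.$$
Apply the left inequality to the accepted step, and the right inequality to the last rejected step if there is one. This yields
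$$\alpha\chi^2\le2,\qquad\alpha\ge\min\Big\{\bar\alpha,\ \frac{2\beta(1-\sigma)}{\chi^2+4\mu}\Big\}.$$
Since $\pi_z=y-e_z$, we also have $\phi-s\le\chi\le(\phi+s)/\sqrt{1-s^2}$.

If $\phi\le\tau_1$, then $\chi\le3\tau_1$ and $\chi^2+4\mu\le10\tau_1^2$. Hence $\alpha\ge\Lambda$, which proves (a).

If $\phi\ge\tau_0$, then $\chi\ge\tau_0/2$ and $\alpha\le8/\tau_0^2$. Furthermore,
$$y'=(1-\alpha)y+\alpha e_z+\nabla_zF(x')-\nabla_zF(x).$$
Using (14) and $\bar s+4\mu\le\delta\tau_0/2$, we obtain
$$\|y'\|\ge\delta\hat\alpha\|y\|-\alpha(\bar s+4\mu)\|g\|\ge\tfrac12\delta\hat\alpha\|y\|.$$
So $g'\ne0$ and $\phi'\ge\delta\sqrt{\hat\alpha}\,\phi/6$. If $\phi\ge\tau_1$, this is at least $\tau_0$. Otherwise part (a) gives $\phi'\ge2\phi\ge\tau_0$. ∎

*Proof of Lemma 5.* Put $Y=\|y^B\|$ and $b=\sqrt{|B|/N}$. The hypotheses give
$$b|u'-u|\le\alpha Y,\qquad\|(\xi'-\xi)^B\|\le\tfrac94\alpha Y,\qquad\|(z'-z)^B\|\le\tfrac54\alpha Y.$$
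Hence $\|\psi^B(x')-\psi^B(x)\|\le5\alpha Y$. By (3),
$$(y')^B=(1-\alpha)y^B+\alpha e_z^B-\mu\big(\psi^B(x')-\psi^B(x)\big).$$
Since $\mu\le\delta/20$, it follows that
$$Y'\ge(\delta-\delta/4-5\mu)\alpha Y\ge\delta\alpha Y/2>0.$$
Using (3) again, with $1/T\le\mu$ and $\alpha\ge\Lambda$,
$$\|(q')^B\|\le2Y+8\mu\alpha Y\le\delta\alpha Y\le2Y'.$$
Finally, (14) gives
$$\frac{Y'}{\|g'\|}\ge\frac{\delta\sqrt\alpha}6\,\frac Y{\|g\|}\ge\frac{2Y}{\|g\|}\ge b.$$
So $B$ remains excited and its share doubles. ∎

## Appendix C. Proof of Lemma 6

At an iterate, let $\Gamma$ be the gap to the minimum of $f$ on the line. Let $a$ be the magnitude of the slope, and let $t_*\le R$ be the distance to the nearest minimizer on the line. Then $\Gamma\le at_*$ and $a^2\le2L\Gamma$. Since $\Gamma$ never increases, it suffices to reach $\Gamma\le G:=LR^2/(8J^8)$.

While $\Gamma>G$, we have $G/R\le a\le LR$. The accepted step has length $\alpha a$. We distinguish two cases.

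If $\alpha a\ge\beta t_*$, the decrease is at least $\sigma\alpha a^2\ge\sigma\beta\Gamma$. Initially $\Gamma\le LR^2/2$, so this case occurs $O(\log(2J))$ times.

Suppose that $\alpha a<\beta t_*$. Since $\bar\alpha a\ge R$, we have $\alpha<\bar\alpha$, so the trial step $\alpha/\beta$ was rejected. That trial point lies between the new iterate $x'$ and the minimizers. Therefore $f(x')\ge f(x)-\sigma\alpha a^2/\beta$. By convexity, the new slope has magnitude at most
$$\frac{f(x)-f(x')}{\alpha a}\le\frac\sigma\beta\,a.$$
The point $x'$ is on the same side of the minimizers as $x$. Because $f$ decreases along the run, the slope magnitudes at successive iterates on any one side are nonincreasing. Since $\sigma<\beta$, this case occurs $O(\log(2J))$ times on each side. ∎
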